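# The Cost of Change-point Detection on Dense Approximate $k$-Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests often gain power as the number of neighbors $k$ grows, but the graph then has $nk$ edges. We study when the edge counts can be obtained without visiting the edges. Call a directed $k$-nearest neighbor graph $(c,\varepsilon)$-approximate if all but a fraction $\varepsilon$ of its edges are at most $c$ times as long as the distance from their starting point to its true $k$th neighbor. For fixed $c>\sqrt2$ and $\varepsilon>0$, any $n$ observations in Euclidean space of any dimension have such a graph whose edge count takes $O(n)$ additions and multiplications, for every $k\le n/4$. On this graph, the whole max-type scan of Liu and Chen takes $O(n\log n)$ time. For fixed $c<\sqrt2$, $\varepsilon<1$, and $k$ up to an explicit power of $n$, we show that uniform data on a sphere of dimension $O(\log n)$ force $\Omega(nk)$ operations, whichever approximate graph is chosen. The lower bound applies to subtraction-free programs for the edge-count polynomial. In that model, $\sqrt2$ is the threshold at which $k$ disappears from the worst-case cost.

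## I. Introduction

Long sequences of high-dimensional measurements are now routine, and their analysis usually starts by asking whether the distribution changes. For independent observations $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^d$, one tests
$$H_0:\ \mathbf y_t\sim F_0\ \text{ for all }t$$
against
$$H_1:\ \mathbf y_t\sim F_0\ \text{ for }t\le\tau,\qquad \mathbf y_t\sim F_1\ne F_0\ \text{ for }t>\tau,$$
where $\tau$, $F_0$ and $F_1$ are unknown.

Graph-based methods [1], [2] count the edges of a similarity graph on each side of a candidate change-point. Liu and Chen [3] accelerated them with a directed approximate $k$-nearest neighbor ($k$-NN) graph, and reported a running time of $O(dn(\log n+k\log d)+nk^2)$. They used $k=5$. Later work favors much denser graphs. Reference [4] developed null limits for dense graphs and showed their gains in power, [5] analyzed power for growing $k$, and [6] recommended $k\approx n^{0.65}$ for a rank-weighted statistic. At such values, even listing the edges takes far more than linear time.

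In computational geometry, the usual remedy is to add up a group of points once and reuse the sum. Well-separated pairs [7] and approximate range searching [8] do this in fixed dimension, with constants exponential in $d$. In fixed dimension, [9] also approximates $k$th-neighbor distances in space about $n/k$. In high dimension, clustering with a minimum cluster size [10] gives compact neighborhoods at a larger constant approximation factor. The closest high-dimensional result we know is that of Andoni and Zhang [11]. They showed that Euclidean spanners of stretch below $\sqrt2$ cannot have subquadratic size, although subquadratic size becomes possible with auxiliary non-metric nodes. A spanner must serve every pair of points, whereas an approximate $k$-NN graph may use whichever nearby points are cheapest to count.

In this paper, we determine when this freedom removes $k$ from the worst-case cost. Throughout, a fixed fraction $\varepsilon$ of the edges may violate the approximation factor $c$.

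For $c>\sqrt2$ and $k$ between a constant and $n/4$, we construct a graph on which the scan takes $O(n\log n)$ time, with constants independent of $d$ and $k$ (Section II). The construction takes expected time $O(dn^2/k+n\log n)$, so denser graphs are cheaper to build.

For $c<\sqrt2$ and $k\le n^\beta$, where $\beta$ is below an explicit $\beta(c)>0$, we give data on which no subtraction-free counting program saves more than a constant factor (Section III). This holds even if only one percent of the edges have to be accurate.

## II. Proposed Graph

Let $r_k(i)$ be the Euclidean distance from $\mathbf y_i$ to its $k$th nearest neighbor. All graphs $G$ below are directed, have no loops or repeated edges, and have out-degree exactly $k$. An edge $(i,j)$ is *short* if $\|\mathbf y_i-\mathbf y_j\|\le c\,r_k(i)$, and *long* otherwise. We call $G$ *$(c,\varepsilon)$-approximate* if it has at most $\varepsilon nk$ long edges. This is the approximate recall used to benchmark neighbor search [12].

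The *edge-count polynomial* of $G$ is
$$R_G(\xi)=\sum_{(i,j)\in G}\xi_i\xi_j .$$
The counts $R_{G,1}(t)$ and $R_{G,2}(t)$ of [3] are its values at $\xi_i=\mathbf 1_{\{i\le t\}}$ and $\xi_i=\mathbf 1_{\{i>t\}}$. The max-type statistic is $M(t)=\max(Z_w(t),|Z_{\rm diff}(t)|)$, where $Z_w(t)$ and $Z_{\rm diff}(t)$ standardize
$$\frac{n-t-1}{n-2}R_{G,1}(t)+\frac{t-1}{n-2}R_{G,2}(t)\qquad\text{and}\qquad R_{G,1}(t)-R_{G,2}(t)$$
by their permutation means and variances.

A *counting program* starts from the variables $\xi_1,\dots,\xi_n$ and, at each step, adds or multiplies two available quantities. Let $\operatorname{cost}(G)$ be the least number of steps that produces the polynomial $R_G$. The program may depend arbitrarily on the data, and finding it is free. The model covers sums stored at the nodes of $kd$-trees, in hash buckets, or in any nested or overlapping system of groups. For every graph,
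$$n-1\le\operatorname{cost}(G)\le 2nk .$$

A *block* is an ordered list of distinct observations. We say that $G$ is given in *block form of width $C$* if every observation lies in at most $C$ blocks, and every out-neighborhood is specified as a disjoint union of at most $C$ prefixes of blocks. Running times assume unit-cost real arithmetic and random sampling.

**Theorem 1.** *Fix $c>\sqrt2$ and $0<\varepsilon<1$. There are a constant $C=C(c,\varepsilon)$ and a randomized algorithm with the following property. Given any $n$ observations in $\mathbb R^d$ and $C\le k\le n/4$, it returns a graph in block form of width $C$, with all in-degrees at most $Ck$, whose expected number of long edges is at most $\varepsilon nk$. Its expected running time is $O(dn^2/k+n\log n)$, with a constant depending only on $c$ and $\varepsilon$.*

In particular, some outcome is $(c,\varepsilon)$-approximate. Running the algorithm with $\gamma\varepsilon$ in place of $\varepsilon$ gives such an outcome with probability at least $1-\gamma$.

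The proof is in Supplement A.1. Its starting point is that only boundedly many points of a unit ball can be pairwise more than $c>\sqrt2$ apart. Hence a typical observation is close to many of the observations that share a neighbor with it. If these companions vary with the shared neighbor, a few sampled neighbors supply $k$ of them. If the same companions keep recurring, their neighborhoods overlap that of the observation, and a few sampled companions cover most of its true neighbors. In both cases a bounded number of shared lists contains enough nearby points. A random projection to bounded dimension then filters the lists.

**Remark 1.** The term $dn^2/k$ comes from brute-force search. With any exact search routine, the algorithm asks for only $O(n)$ neighbors in total, in expectation. Its remaining work is $O(dn+n\log n)$.

We next show that the scan can be computed directly from the blocks.

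**Theorem 2.** *If $G$ is given in block form of bounded width, then $\operatorname{cost}(G)=O(n)$. Moreover, $M(t)$ can be computed exactly, for all $t$ at which it is defined, in total time $O(n\log n)$.*

The proof is in Supplement A.2. For $k<C$, the exact $k$-NN graph already has cost $O(n)$. Thus, for $c>\sqrt2$, a $(c,\varepsilon)$-approximate graph of cost $O(n)$ exists for every $k\le n/4$.

**Remark 2.** If the observations are shuffled before the graph is built, the permutation test is valid, and each permutation takes $O(n\log n)$ time. The $O(nk^2)$ computation of third moments in [3] can also be replaced by an approximate one. Supplement A.2 estimates the third central moments of the two unstandardized statistics in $O(n\log n)$ time. After division by $(nk)^{3/2}$, the root mean square error is $O(\sqrt k/n)$.

## III. Lower Bound on the Counting Cost

We now ask whether a more accurate graph can be counted as cheaply. For $1\le c<\sqrt2$, define
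$$\beta(c)=\sup_{c^2-1<\alpha<1}\left\{1-\frac{\log(1-\alpha^2)}{\log\big(c^2(1-\alpha)\big)}\right\}.\tag{1}$$
On this range $c^2(1-\alpha)<1-\alpha^2<1$, so $\beta(c)>0$. Letting $\alpha\to0$ gives $\beta(1)=1$.

**Theorem 3.** *Fix $1\le c<\sqrt2$, $0\le\varepsilon<1$ and $0<\beta<\beta(c)$. There are constants $\kappa,c_0>0$ such that the following holds. Let $\mathbf y_1,\dots,\mathbf y_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, where $d=\lceil\kappa\log n\rceil$. With probability tending to one, for every $k\le n^\beta$ and every $(c,\varepsilon)$-approximate graph $G$,*
$$\operatorname{cost}(G)\ge c_0\,nk .$$

The proof is in Supplement A.3. We first show that the pairs eligible to be short edges contain no large complete bipartite subgraph. The spherical cap estimates used for this are familiar from neighbor search [13]. Deducing a subtraction-free lower bound from the absence of such subgraphs is an idea of Nechiporuk; see [14].

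His bound does not apply directly here. The long edges are unrestricted, so $G$ itself may contain very large complete bipartite subgraphs. We therefore decompose an arbitrary program into small products and large products, and show that the large ones consist almost entirely of long edges.

Theorem 3 uses logarithmic dimension and restricts $k$. For $c>1$, restrictions of both kinds are needed.

**Theorem 4.** *Fix $c>1$ and $0<\varepsilon<1$. There is $C=C(c,\varepsilon)$ such that any $n$ observations in $\mathbb R^d$ have, for every $k\le n/4$, a $(c,\varepsilon)$-approximate graph with*
$$\operatorname{cost}(G)\le C\,n\log n\,\min\{C^d,(n/k)^C\}.$$

This follows by combining standard approximate range searching [8] with random projection [15]; the details are in Supplement A.4. For $k=\lfloor n^\beta\rfloor$ with $0<\beta<1$, it gives cost $o(nk)$ whenever $d=o(\log n)$, and also whenever $\beta$ is sufficiently close to one.

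## IV. Numerical Illustration

Table I gives lower bounds on $\beta(c)$, obtained by substituting the stated $\alpha$ in (1).

**Table I.** Exponents covered by Theorem 3.

| $c$ | 1.01 | 1.05 | 1.08 | 1.2 | 1.3 |
|---|---|---|---|---|---|
| $\alpha$ | 0.04 | 0.2 | 0.3 | 0.7 | 0.9 |
| $\beta(c)$ exceeds | 0.92 | 0.67 | 0.53 | 0.19 | 0.06 |

Take $k\approx n^{0.65}$ and a fixed $\varepsilon\in(0,1)$. The term $nk^2$ in [3] is then $n^{2.3}$. With $c=1.05$, every counting program needs order $n^{1.65}$ steps on the data of Theorem 3. With $c=1.42$, on any data, the graph is built in expected time $O(dn^{1.35})$ and scanned in time $O(n\log n)$.

## V. Conclusion

When a fixed fraction of long edges is allowed, the worst-case subtraction-free cost of the edge count changes abruptly at $c=\sqrt2$. Above this value it is $\Theta(n)$ for all $k\le n/4$. Below it, it is $\Theta(nk)$ for $k\le n^\beta$ with $\beta<\beta(c)$.

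These results concern computation. The constants in Theorem 1 are very large. An approximation factor also does not by itself guarantee power, since it says little when all pairwise distances are nearly equal. We leave open the case $c=\sqrt2$, the upper bound with $\varepsilon=0$, the best range of $k$ in Theorem 3, and programs that use subtraction.

## Supplement A: Proofs

### A.1. Proof of Theorem 1

We write $x,y,h,p$ for observations, treating different indices as different observations. Fix $\sqrt2<c_1<c_2<c$ and set
$$\delta=\frac{\varepsilon}{18},\quad A=1+\frac2{c_1^2-2},\quad \theta=\frac{\delta^2}A,\quad J=\lceil\theta^{-2}\rceil,\quad T_0=\frac{32J}{\delta^2}.$$
Further constants $T,L,m,K$ are chosen sufficiently large, in that order, depending only on $c$ and $\varepsilon$. Assume $k\ge\max(T,1/\theta)$ and put $b=\lceil\theta k\rceil$. Then $b\le2\theta k\le k$ and $Jb\ge k/\theta$.

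Draw independent sets $P_0,P,P'$, each containing every observation independently with probability $T/k$.

**Step 1: Radii.** Order the observations other than $x$ by distance from $x$, breaking ties by index. Let $N(x)$ be the initial part of this order that ends at the $\lfloor(1-\delta)T\rfloor$th member of $P_0$, or the entire order if there is no such member. Let $\rho(x)$ be the distance from $x$ to the last point of $N(x)$.

The size $|N(x)|$ is a negative binomial variable truncated at $n-1$. Before truncation, its mean lies in $[(1-\delta-1/T)k,(1-\delta)k]$ and its variance is at most $k^2/T$. Hence
$$\mathsf E|N(x)|\le k,\qquad \mathsf E|N(x)|^2\le2k^2.\tag{2}$$
Call $x$ *regular* if $(1-2\delta)k\le|N(x)|\le k$. For large $T$, Chebyshev's inequality shows that this has probability at least $1-\delta$. A regular $x$ satisfies $\rho(x)\le r_k(x)$.

Now order all observations by increasing $\rho$, again breaking ties by index. A *near predecessor* of $x$ is an earlier observation within distance $c_1\rho(x)$ of $x$. Put $S_h=\{x:h\in N(x)\}$.

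**Lemma 1.** *For any $S\subseteq S_h$ and integer $j\ge1$, at most $Aj$ members of $S$ have fewer than $j$ near predecessors in $S$.*

*Proof.* Among these members, select the last one, discard it together with its near predecessors, and repeat. Each round discards at most $j$ members, so it suffices to bound the number selected.

Take two selected points and let $u,v$ be their differences from $h$, with $\|v\|\le\|u\|$. Every $x\in S_h$ satisfies $\|x-h\|\le\rho(x)$, so $\|u-v\|>c_1\|u\|$. Thus $v\ne0$ and
$$2\langle u,v\rangle<(2-c_1^2)\|u\|^2\le-(c_1^2-2)\|u\|\|v\|.$$
We finish with Rankin's argument [16]. If $a\ge2$ points are selected, the squared norm of the sum of their normalized differences is at most $a-a(a-1)(c_1^2-2)/2$. This is nonnegative, so $a\le A$. ∎

**Step 2: Shared lists.** Cut each ordered set $S_h$ into consecutive *segments* of size $b$, the last possibly shorter. For $x\in S_h$, the *window* of $(x,h)$ consists of the $2J$ segments before the one containing $x$, or all earlier segments if there are fewer. Assign to $x$ the following lists:

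- every segment in the window of $(x,h)$, for each $h\in P\cap N(x)$;
- the set $N(p)$, for each $p\in P'$ lying in one of those segments.

We call $x$ a *user* of these lists. A segment $Q$ of $S_h$ has center $z_Q=h$ and radius $\rho_Q=\max_{y\in Q}\rho(y)$. A list $Q=N(p)$ has center $p$ and radius $\rho(p)$. In both cases,
$$\|y-z_Q\|\le\rho_Q\le\rho(x)\quad\text{for all }y\in Q\text{ and all users }x\text{ of }Q.\tag{3}$$

**Step 3: The lists contain enough nearby points.** This step is analysis only. Let $\Gamma(x,h)$ be the set of near predecessors of $x$ in the window of $(x,h)$. Call $h$ a *hub* if $|S_h|\ge Jb$. A pair $(x,h)$ with $h\in N(x)$ is *weak* if $h$ is a hub and $|\Gamma(x,h)|<k$, or if $h$ is not a hub and $|\Gamma(x,h)|<b$.

Suppose $h$ is not a hub and $(x,h)$ is weak. Then $x$ has fewer than $2b$ near predecessors in $S_h$. By Lemma 1, there are at most $2Abn\le4\delta^2nk$ such pairs.

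For a hub $h$, divide $S_h$ into runs of at most $2J$ consecutive segments, each run containing at least $Jb$ points. If $(x,h)$ is weak, then $x$ has fewer than $2k$ near predecessors in its run. By Lemma 1, the number of these pairs is at most
$$\frac{2Ak}{Jb}\sum_h|S_h|\le2\delta^2\sum_x|N(x)|.$$
By (2), the expected total number of weak pairs is at most $6\delta^2nk$. Therefore, in expectation, at least $(1-7\delta)n$ observations $x$ are regular and have at most $\delta k$ weak pairs $(x,h)$.

Condition on $P_0$ and fix such an $x$. We designate at most $k$ *witnesses* for $x$. These are distinct observations other than $x$ that lie in its lists and are within distance $c_1\rho(x)$ of it.

*Case 1: At least $\delta k$ hubs $h\in N(x)$ form non-weak pairs with $x$.* With probability at least $1-e^{-\delta T}\ge1-\delta$, one of them belongs to $P$. Take $k$ points of its set $\Gamma(x,h)$ as witnesses.

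Outside Case 1, let $H$ be the set of non-hubs in $N(x)$ that form non-weak pairs with $x$. Then $|H|\ge(1-4\delta)k$. Put
$$w(p)=|\{h\in H:p\in\Gamma(x,h)\}|.$$
Call $p$ *light* if $w(p)<k/T_0$, and *heavy* otherwise.

*Case 2: For at least $\delta k$ points $h\in H$, the set $\Gamma(x,h)$ has at least $b/2$ light members.* Take $T\ge T_0$ and thin $P$ to a sample of rate $q=T_0/k$. Let $f$ be the number of light points covered by the sets $\Gamma(x,h)$ with $h\in H$ in this sample. A light $p$ is covered with probability at least $1-e^{-qw(p)}\ge qw(p)/2$. Hence
$$\mathsf Ef\ge\frac q2\sum_{p\text{ light}}w(p)\ge\frac{T_0\delta b}4=\frac{8Jb}\delta .$$
The covariance of the coverage indicators of $p$ and $p'$ is at most $q$ times the number of $h\in H$ for which $\Gamma(x,h)$ contains both. Each of these sets has fewer than $Jb$ points, so
$$\mathsf{var}(f)\le Jb\,q\sum_{p\text{ light}}w(p)\le2Jb\,\mathsf Ef.$$
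By Chebyshev's inequality, $f\ge\mathsf Ef/2\ge k$ with probability at least $1-\delta$. On this event, take $k$ covered points as witnesses.

*Case 3: Neither case holds.* Then at least $(1-5\delta)k$ points $h\in H$ have at least $b/2$ heavy members in $\Gamma(x,h)$. Fix one such $h$. With probability at least $1-e^{-T\theta/2}$, the set $P'$ contains a heavy $p\in\Gamma(x,h)$. Given $P'$ and one such $p$, with probability at least $1-e^{-T/T_0}$ the set $P$ contains some $h'\in H$ with $p\in\Gamma(x,h')$.

On these events $N(p)$ is a list of $x$. It contains $h$, because $p\in S_h$. We then take $h$ as a witness. For large $T$, this happens with probability at least $1-\delta$.

In every case, $x$ has at least $(1-6\delta)k$ witnesses in expectation. The expected number of witness pairs $(x,y)$ is therefore at least $(1-13\delta)nk$.

**Step 4: Pruning.** After the assignments of Step 2, make the following deletions.

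- If $y$ lies in more than $L$ segments of the sets $S_h$ with $h\in P$, remove it from all of them.
- If $y$ lies in more than $L$ lists $N(p)$ with $p\in P'$, remove it from all of them.
- If $x$ has more than $L$ lists, or uses a list with more than $Lk$ users, withdraw all lists from $x$.

Centers and radii stay unchanged. In this step the implied constants do not depend on $L$.

The number of sampled segments containing $y$ is $\nu(y)=|N(y)\cap P|$, and (2) gives $\mathsf E\nu(y)^2=O(1)$. A segment has at most $2Jb$ users, so $y$ is a witness under Cases 1 and 2 for at most $2Jb\,\nu(y)$ observations. Since $\mathsf E[\nu\mathbf 1_{\{\nu>L\}}]\le\mathsf E\nu^2/L$, the first deletion loses $O(nk/L)$ witness pairs in expectation.

A witness $y$ under Case 3 is not a hub. It serves fewer than $Jb$ observations in that case, and $|S_y\cap P'|$ has conditional mean $O(1)$. By Markov's inequality, the second deletion also loses $O(nk/L)$ pairs in expectation.

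For the third deletion, each $x$ has $O(1)$ lists in expectation, so it has more than $L$ with probability $O(1/L)$. No segment has too many users if $L\ge2J$. A list $N(p)$ has at most $2Jb\,\nu(p)$ users. As $P'$ is independent of $\nu$, the expected total number of users of overloaded lists is at most
$$\frac Tk\sum_p\frac{\mathsf E(2Jb\,\nu(p))^2}{Lk}=O(n/L).$$

For large $L$, at least $(1-14\delta)nk$ witness pairs thus survive in expectation. After pruning, there are at most $2L^2nk$ triples $(x,Q,y)$ with $x$ a user of $Q$ and $y\in Q$.

**Step 5: Filtering.** Choose $0<\eta<1$ with
$$c_1(1+\eta)+\eta\le c_2,\qquad \frac{c_2+\eta}{1-\eta}\le c .$$
Let $\Pi$ be an $m\times d$ matrix of independent $N(0,1/m)$ entries, and fix a finite $\eta$-net of the ball of radius $2$ in $\mathbb R^m$. The *label* of $y$ in $Q$ is a net point nearest to $\Pi(y-z_Q)/\rho_Q$, with label $0$ if $\rho_Q=0$. A user $x$ *approves* a label $\ell$ for $Q$ if
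$$\|\Pi(z_Q-x)+\rho_Q\ell\|\le c_2\rho(x).\tag{4}$$

Call a triple $(x,Q,y)$ *faulty* if $\Pi$ changes the norm of $y-x$ or of $y-z_Q$ by a factor outside $[1-\eta,1+\eta]$. For a unit vector $v$, $\|\Pi v\|^2$ has mean $1$ and variance $2/m$. A large constant $m$ therefore makes the expected number of faulty triples at most $\delta nk$.

For a non-faulty triple, (3) shows that the left side of (4), at the label of $y$, differs from $\|x-y\|$ by at most $\eta\|x-y\|+\eta\rho(x)$. Hence the label is approved if $\|x-y\|\le c_1\rho(x)$, and rejected if $\|x-y\|>c\rho(x)$.

**Step 6: Disjoint blocks and exact out-degree.** Since $n\ge4k$, we can partition the observations into at least two parts with sizes in $[2k,4k)$. Give each $x$ the cyclically next part as a final *padding list*. All members of a padding list have the same label, which is always approved.

Give every list and every observation an independent uniform color in $\{1,\dots,K\}$. The *type* of $y$ consists of its own color and the set of pairs
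$$(\text{color of }Q,\ \text{label of }y\text{ in }Q),\qquad Q\ni y.$$
Each $y$ lies in at most $2L+1$ lists, so there are boundedly many types. Split each list into blocks according to label and type.

Let $Q_1,\dots,Q_r$ be the lists of $x$, with the padding list last. The observation $x$ *selects* a block of $Q_i$ if three conditions hold:

1. $x$ approves the block's label for $Q_i$.
2. The color of the block's members differs from that of $x$.
3. For no $j<i$ does the block's type contain the color of $Q_j$ paired with a label that $x$ approves for $Q_j$.

The selected blocks omit $x$ by condition 2, and are disjoint by condition 3.

Suppose $y\ne x$ has an approved label in some list of $x$. Call $(x,y)$ *missed* if $y$ is not selected from the first such list. This requires that $x$ and $y$ have the same color, or that a list containing $y$ has the same color as a different list used by $x$. Its probability is at most $(1+(2L+1)(L+1))/K$. There are at most $(2L^2+4)nk$ relevant pairs, so for large $K$ at most $\delta nk$ are missed in expectation.

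Join $x$ to the first $k$ points of its selected blocks, taken in the order of the lists. If fewer than $k$ points are available, join $x$ instead to the first $k$ points of its padding list, which we also store as a block. This fallback requires more than $k$ missed pairs $(x,y)$, so it affects at most $\delta n$ observations in expectation.

The resulting graph has out-degree $k$, bounded width, and in-degrees at most $(2L^2+4)k$. Consider a regular $x$ that does not use the fallback. The number of its edges taken from non-padding lists is at least its number of surviving witnesses, minus its faulty triples and missed pairs. Each long edge among them comes from a faulty triple. The expected number of short edges is therefore at least
$$(1-14\delta-2\delta-\delta-\delta)nk=(1-\varepsilon)nk .$$

**Step 7: Running time.** For each $x$, the algorithm needs $O(1)$ nearest members of $P_0$ and the set $P\cap N(x)$. For each $p\in P'$, it needs $N(p)$. By (2), these searches report $O(n)$ points in expectation. By brute force they take expected time $O(dn^2/k)$.

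The reported points determine the sets $S_h$ for $h\in P$. All lists and user assignments have expected total size $O(n)$. Projection takes $O(dn)$ time, and sorting and grouping take expected time $O(n\log n)$. ∎

### A.2. Proof of Theorem 2 and Remark 2

All prefix sums of the variables $\xi_j$, in all blocks, take $O(n)$ additions. Each sum $\sum_{j:(i,j)\in G}\xi_j$ then takes $O(1)$ additions. Multiplying by $\xi_i$ and adding over $i$ gives $\operatorname{cost}(G)=O(n)$.

For the scan, insert the observations in time order. For each block, maintain two binary indexed trees. One records the positions of its inserted members, and the other records the lengths of its prefixes used by inserted observations. With $O(1)$ queries and updates, we count the edges in both directions between a new observation and the earlier ones. This gives all $R_{G,1}(t)$ in $O(n\log n)$ time. A reverse pass gives all $R_{G,2}(t)$, and the completed trees give the in-degrees.

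By [3, Theorem 1], the permutation means and variances are explicit functions of $n,k,t$, the sum of squared in-degrees, and the number of reciprocated edges. It remains to find the last quantity.

For each observation $i$, create a record $(B,B';a,p)$ whenever $i$ uses the prefix of $B$ of length $a$ and occupies position $p$ in $B'$. There are $O(n)$ records. Both $(i,j)$ and $(j,i)$ are edges exactly when $i$ and $j$ have records
$$(B,B';a,p)\quad\text{and}\quad(B',B;a',p')\qquad\text{with }p'\le a,\ p\le a'.$$
By disjointness, this pair of records is unique. After grouping by $(B,B')$, we count these pairs by sorting on one inequality and using a binary indexed tree for the other. The total time is $O(n\log n)$. This proves Theorem 2.

For Remark 2, the 24 configuration counts in [3, Section III] need two further kinds of input. The first consists of sums of in-degrees, and of their products, over edges or reciprocated edges. Weighted versions of the computations above give these exactly.

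The second consists of the numbers of walks $i\to j\to v$ closed by $(v,i)$ and by $(i,v)$. There are $nk^2$ walks of length two. In block form, drawing one uniformly and testing whether it is closed take $O(1)$ time. Thus $n$ draws estimate both numbers with root mean square error at most $\sqrt n\,k^2$.

The 24 counts are affine in these two numbers, with bounded slopes. Each raw third moment combines the 24 counts with coefficients in $[-1,1]$, and the lower moments are exact. The error in each third central moment is therefore $O(\sqrt n\,k^2)=O(\sqrt k/n)\,(nk)^{3/2}$. ∎

### A.3. Proof of Theorem 3

**Lemma 2.** *For every integer $q\ge1$ and every $\pi>0$, there is $c_0>0$ with the following property. Let $H$ be an undirected graph on the observations that contains no complete bipartite graph $K_{q,q}$. If at least $\pi nk$ edges of $G$ join pairs adjacent in $H$, then $\operatorname{cost}(G)\ge c_0nk$.*

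*Proof.* The Kővári–Sós–Turán theorem [17] bounds the number of edges of $H$ between disjoint sets $X,Y$ by $(q-1)^{1/q}|X|^{1-1/q}|Y|+(q-1)|X|$. Choose an integer $s\ge2$ such that this is at most $(\pi/4)|X||Y|$ whenever $|X|,|Y|\ge s/2$.

Take a shortest program for $R_G$, with $S$ steps. Every step contributes to the output and nothing cancels, so every computed polynomial is homogeneous of degree one or two. Consequently,
$$R_G=\sum_g\lambda_gu_gv_g,$$
where $g$ ranges over the multiplications, $u_g$ and $v_g$ are available linear forms, and the $\lambda_g$ are positive integers. The coefficients of $R_G$ are at most $2$, so $\lambda_g\le2$.

Define the *mass* of a polynomial as the sum of its coefficients. In program order, we write each linear form $u$ as a sum of *bundles* plus a remainder $u^\circ$ of mass less than $s$. A variable is its own remainder. At an addition $u+v$, keep the bundles of both summands and consider $u^\circ+v^\circ$. If its mass is less than $s$, it is the new remainder. Otherwise it becomes a new bundle, and the remainder is zero. Each addition creates at most one bundle, and every bundle has mass in $[s,2s)$.

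Apply the identity
$$uv=(u-u^\circ)v+u^\circ(v-v^\circ)+u^\circ v^\circ$$
to each product, and collect the terms belonging to each bundle $\varphi$. This gives
$$R_G=\sum_\varphi\varphi\,\ell_\varphi+\sum_g\lambda_gu_g^\circ v_g^\circ,\tag{5}$$
where the linear forms $\ell_\varphi$ have nonnegative integer coefficients. There are at most $S$ terms in (5). Every term of the second sum has mass at most $2s^2$. So does every term of the first sum for which $\ell_\varphi$ has mass less than $s$.

In each remaining term, both factors have mass at least $s$. The term is coefficientwise at most $R_G$, which contains no squares. Hence the supports $X,Y$ of its factors are disjoint, and all coefficients of the term and of its factors are at most $2$. It follows that $|X|,|Y|\ge s/2$. The mass this term puts on edges of $H$ is at most $2(\pi/4)|X||Y|$, while its total mass is at least $|X||Y|$.

The total mass of $R_G$ is $nk$. Summing over (5) gives
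$$\pi nk\le2s^2S+\tfrac\pi2nk,$$
so we may take $c_0=\pi/(4s^2)$. ∎

We now turn to the sphere. Choose $\alpha$ for which the expression in (1) exceeds $\beta$, and put $\alpha'=1-c^2(1-\alpha)\in(0,1)$. Take $\kappa$ slightly larger than $2/|\log(1-\alpha')|$. Then there is $\gamma>0$ such that, for large $n$,
$$n(1-\alpha^2)^{d/2}\ge n^{\beta+\gamma},\qquad n(1-\alpha')^{d/2}\le n^{-\gamma}.\tag{6}$$
Let $H$ join the pairs with $\langle\mathbf y_i,\mathbf y_j\rangle\ge\alpha'$.

*Short edges lie in $H$.* A coordinate of a uniform unit vector has density $a_d(1-t^2)^{(d-3)/2}$ on $[-1,1]$, where $1/2\le a_d\le\sqrt d$ for $d\ge3$. Integrating over $[\alpha,\alpha+1/d]$ shows that it exceeds $\alpha$ with probability $\Omega((1-\alpha^2)^{d/2}/d)$.

By (6), Chernoff's inequality and a union bound, with probability tending to one every observation has inner product at least $\alpha$ with at least $n^\beta$ others. On this event, $r_k(i)^2\le2(1-\alpha)$ for all $i$ and all $k\le n^\beta$. Every short edge then has squared length at most $2(1-\alpha')$, so its endpoints are adjacent in $H$.

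*The graph $H$ contains no $K_{q,q}$, for a constant $q$.* Suppose that it contains one, and let $u,v$ be the averages of its two sides. Then
$$\|(u+v)/2\|^2\ge\langle u,v\rangle\ge\alpha'.$$
By (6), we can fix $0<a<\sqrt{\alpha'}$ such that $n(1-a^2)^{d/2}\le n^{-\gamma/2}$ for large $n$. Put $\eta=1-a/\sqrt{\alpha'}$, and fix an $\eta$-net of the unit sphere with at most $(3/\eta)^d=n^{O(1)}$ points. The projections of the $2q$ observations onto some net point have average at least $a$.

Fix a net point and $2q$ indices. If the projections $t_1,\dots,t_{2q}$ have average at least $a$, concavity of $\log(1-t^2)$ gives $\prod_l(1-t_l^2)\le(1-a^2)^{2q}$. Integrating their joint density and taking a union bound,
$$\mathsf{pr}(K_{q,q}\subseteq H)\le(3/\eta)^d\left(2\sqrt d\,n(1-a^2)^{(d-3)/2}\right)^{2q}\le(3/\eta)^d\,n^{-q\gamma+o(1)}.$$
This tends to zero for a sufficiently large constant $q$.

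Neither event depends on $k$ or $G$. On their intersection, Lemma 2 with $\pi=1-\varepsilon$ proves the theorem. ∎

### A.4. Proof of Theorem 4

Choose $0<\eta<1$ with $(1+\eta)^2/(1-\eta)\le c$.

First consider $n$ points in $\mathbb R^m$. Half-open dyadic cubes are nested or disjoint, so the points can be ordered so that every cube contains an interval of the order. Given a point $x$ and $r>0$, take the dyadic cubes of diameter in $(\eta r/2,\eta r]$ that meet the ball $B(x,r)$. Their union contains $B(x,r)$ and lies in $B(x,(1+\eta)r)$. Comparing volumes, there are at most $C_1^m$ such cubes, where $C_1$ depends only on $\eta$. For $r=0$, use the interval of points equal to $x$.

Remove $x$ from this union. Truncate it to $k$ points if it is larger, or extend it by the first unused points other than $x$ if it is smaller. The result is a union of $O(C_1^m)$ disjoint intervals. After $O(n)$ additions in a balanced binary tree, each interval sum takes $O(\log n)$ additions. The graph with these out-neighborhoods therefore has cost $O(C_1^m\,n\log n)$.

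Applied to the original observations with $r=r_k(x)$, this construction has no long edges. That proves the first bound.

For the second bound, apply the construction to the points $\Pi\mathbf y_i$, where $\Pi$ is a Gaussian matrix as in A.1, with $r=(1+\eta)r_k(x)$. A fixed distance is distorted by a factor outside $[1-\eta,1+\eta]$ with probability at most $2e^{-m\eta^2/8}$. This is at most $\varepsilon k/n$ for some $m=O(\eta^{-2}\log(2n/(\varepsilon k)))$.

Every long edge taken from the cubes is a distorted pair. The number of extension edges at $x$ is at most the number of its true $k$ nearest neighbors absent from the cubes, and these are further distorted pairs. The expected number of long edges is thus at most $\varepsilon nk$, so some $\Pi$ gives a $(c,\varepsilon)$-approximate graph. Finally, $C_1^m\le C(n/k)^C$ for a suitable $C$. ∎
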